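\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\tX}{\tilde X}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Global Convergence and Spectral Transition Beyond the Stability Threshold in Linear-width Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with the squared loss for two-layer networks whose sample size, input dimension and width are proportional. Wang, Engel, Sarwate, Dumitriu and Chiang proved global convergence and invariance of the bulk spectra when only the first layer is trained and the learning rate is well below the stability threshold $\eta_c$ of the initial neural tangent kernel. We extend their theorem to the training of both layers and to learning rates above this threshold. For Gaussian data, activations such as $\tanh$ and softplus, and a large constant width ratio, gradient descent converges to zero loss whenever $\eta/\eta_c$ is a fixed number in $(0,1)\cup(1,3/2]$. Above the threshold, a positive fraction of the kernel modes is unstable at initialization, and the loss rises before it decays geometrically. We also identify the limit point. The weight and conjugate kernel matrices keep their bulk spectra, the tangent kernel spectrum shrinks, and one eigenvalue detaches from the bulk of the weight spectrum.
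\end{abstract}

\section{Introduction}
Most convergence proofs for wide neural networks (NNs) compare gradient descent (GD) with the linear dynamics generated by the initial neural tangent kernel (NTK) \cite{jacot,lee,os20}. Wang, Engel, Sarwate, Dumitriu and Chiang \cite{source} carried this out in the \emph{linear-width regime} (LWR), where the sample size $n$, the dimension $d$ and the width $h$ satisfy $n/d\to\gamma_1$ and $h/d\to\gamma_2$. Their main theorem \cite[Theorem 5.2]{source} concerns a two-layer NN with a frozen second layer, a large constant $\gamma_2$, and a small learning rate. It shows that GD converges along a path of length $O(\sqrt n)$. Consequently, training does not change the limiting spectra of the weight matrix, the conjugate kernel (CK) or the NTK.

The same authors conjecture a similar theorem for the training of both layers. Their experiments also show a second regime at larger learning rates, which they relate to the catapult mechanism \cite{lewkowycz}. There, the weight and CK bulks stay in place, but a spike appears and the first-layer part of the NTK shrinks. Linearization cannot describe learning rates above its own stability threshold $\eta_c$. The LWR adds two difficulties. The top of the NTK spectrum has no gap, so order $n$ modes become unstable together, and the width exceeds the sample size only by a constant factor. We address the following question:
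\begin{center}
\emph{Does GD still converge in the LWR beyond the stability threshold, and to what spectra?}
\end{center}
Our results, all for a large constant $\gamma_2$ as in \cite{source}, are the following.
\begin{itemize}
\item We prove global convergence for $1<\eta/\eta_c\le 3/2$ when both layers are trained. The rate of the second layer may equal that of the first, or be any fixed positive fraction of it. The path still has length $O(\sqrt n)$ in the LWR. This is the main result, Theorem~\ref{thm:main}(iii).
\item We extend the inequalities of \cite[Theorem 5.2]{source} to every fixed $\eta/\eta_c<1$, with one or both layers trained. We show that they fail just above $\eta_c$, so this range is sharp.
\item We prove a spectral transition at $\eta_c$ for the fully trained network (Corollary~\ref{cor:spectra}). Above $\eta_c$ the second layer contracts by a scalar factor, the NTK bulk moves, and the weight spectrum acquires a spike whose location is a function of that factor.
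\end{itemize}

\section{Additional Related Work}
\paragraph{Global Convergence at Stable Learning Rates.}
The proof in \cite{source} builds on Oymak and Soltanolkotabi \cite{os19,os20}, and our Lemma~\ref{lem:local} is a version of their argument. Width requirements in related settings were lowered in \cite{song,razborov}. Razborov \cite{razborov} also trains the two layers at different rates, as we do. For a fixed dataset and growing width, linearization holds essentially up to the stability threshold \cite{lee}. These results all use stable step sizes.

\paragraph{Large Learning Rate Regime.}
Lewkowycz et al.\ \cite{lewkowycz} discovered the catapult phase. They explained it with a two-layer linear network on one sample, for which the phase is $\eta_c<\eta<2\eta_c$. The recursion \eqref{eq:planar} below is theirs; see \cite{tames} for related factorization problems. Zhu et al.\ \cite{zhu} analyze the quadratic approximation of a ReLU network on one sample or on one-dimensional inputs. They also observe numerically that catapults take place in the top eigenspace of the NTK \cite{zhu,zhu2}, an observation that our Lemma~\ref{lem:escape} proves in the LWR. Meltzer, Chen and Liu \cite{meltzer} control the weight norm of quadratic and homogeneous models at supercritical rates. Gess and Heydecker \cite{gess} treat stochastic gradients in models whose NTK reduces to one or two scalars.

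Other analyses beyond the threshold cover low-dimensional models \cite{chenbruna,gan}, neighborhoods of flat minima \cite{macdonald}, or the logistic loss \cite{cai}. We know of no earlier global convergence theorem above $\eta_c$ for nonlinear networks with the squared loss in the LWR.

\paragraph{Nonlinear Random Matrix Theory and Spikes.}
Our description of the initial kernels follows \cite{elkaroui,fanwang}; outliers of the initial CK were studied in \cite{benigni}. Spikes created by one or two large gradient steps were analyzed in \cite{ba,moniri}, and \cite{lauditi} studies the motion of outliers during training. Our spike belongs to the limit of infinitely many GD steps.

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The average over neurons is $\av{a_i}=h^{-1}\sum_{i\le h}a_i$, and we often drop the index $i$. In matrix inequalities, scalars stand for multiples of the identity. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

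\paragraph{Network and Training Process.}
Let $\theta=(W,v)$, where $W\in\R^{h\times d}$ has rows $w_i^\top$. For data $X\in\R^{d\times n}$ and labels $y\in\R^n$, set
\[
f_\theta(x)=\frac1{\sqrt h}\sum_{i=1}^h v_i\,\sigma(w_i^\top x/\sqrt d),\qquad
\ell(\theta)=\|y-f_\theta(X)\|,\qquad \mathcal L=\frac{\ell^2}{2n}.
\]
For a fixed $\kappa\in[0,1]$ we run
\begin{equation}\label{eq:GD}
W_{t+1}=W_t-\eta\nabla_W\mathcal L(\theta_t),\qquad v_{t+1}=v_t-\kappa\eta\nabla_v\mathcal L(\theta_t).
\end{equation}
The case $\kappa=0$ is that of \cite[Theorem 5.2]{source}, and $\kappa=1$ is ordinary GD on both layers. Displacements are measured by $\|\Delta\theta\|_\kappa^2=\|\Delta W\|_F^2+\kappa^{-1}\|\Delta v\|^2$. When $\kappa=0$, the vector $v$ is not a variable and the second term is omitted.

\paragraph{Kernels and the Stability Threshold.}
Put $\tX=X/\sqrt d$, $G=\tX^\top\tX$, $z_i=\tX^\top w_i$, $\sigma_i=\sigma(z_i)\in\R^n$ and $D_i=\diag(\sigma'(z_i))$. The first-layer kernel, the CK and the NTK of \eqref{eq:GD} are
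\[
K^W=\av{v_i^2D_iGD_i},\qquad K^\CK=\av{\sigma_i\sigma_i^\top},\qquad K=K^W+\kappa K^\CK .
\]
A subscript $t$ means evaluation at $\theta_t$. For neuron-indexed quantities, a superscript $0$ marks the initialization. We define
\[
\eta_c=\frac{2n}{\lambda_{\max}(K_0)},\qquad \tau=\frac{\eta}{\eta_c}.
\]

\begin{assumption}[Data and initialization]\label{ass:data}
We have $n/d\to\gamma_1\in(0,\infty)$. The entries of $X$ and $W_0$ are i.i.d.\ standard Gaussian. The labels may depend on $X$ and satisfy $\|y\|\le C_y\sqrt n$ w.h.p. The entries $v_i^0$ of $v_0$ are independent and centered, with unit variance and sub-Gaussian norm at most $C_v$. Finally, $(X,y)$, $W_0$ and $v_0$ are independent.
\end{assumption}

\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is not affine, $|\sigma'|,|\sigma''|\le\lambda_\sigma$ on $\R$, and $\E\sigma(Z)=0$ for $Z\sim\mathcal N(0,1)$.
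\end{assumption}

The noisy Lipschitz teachers of \cite{source} satisfy the condition on $y$. Let $\mu_1=\E\sigma'(Z)$, $\mu_2=\E\sigma''(Z)$, $\lambda_+=(1+\sqrt{\gamma_1})^2$, and
\[
\lambda_W=\mu_1^2\lambda_++\E\sigma'(Z)^2-\mu_1^2,\qquad
\lambda_C=\mu_1^2\lambda_++\E\sigma(Z)^2-\mu_1^2 .
\]
The Hermite expansion of $\sigma$ gives $\E\sigma'(Z)^2>\E\sigma(Z)^2>\mu_1^2$, so $\lambda_W>\lambda_C>0$. We fix any $\alpha>0$ with $4\alpha^2<\E\sigma'(Z)^2-\mu_1^2$.

Above the threshold we need one more condition, which keeps outliers out of the initial kernels.

\begin{assumption}[No initial outlier]\label{ass:edge}
$\mu_2^2<(1+\gamma_1^{-1/2})\,\mu_1^2$.
\end{assumption}

It holds for every $\gamma_1$ when $\sigma$ is a multiple of $\tanh$, since then $\mu_2=0\ne\mu_1$. It also holds for multiples of the centered softplus, which has $\mu_1=1/2$ and $0<\mu_2\le1/4$.

\section{Spectral Behaviors on Both Sides of the Threshold}\label{sec:results}
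\subsection{Global Convergence}

\begin{theorem}[Global convergence beyond the stability threshold]\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:act} hold, and for (ii) and (iii) also Assumption~\ref{ass:edge}. Fix $\kappa\in[0,1]$ and $\epsilon\in(0,1/2)$. There are constants $c,C,\gamma^*>0$, depending only on $\epsilon,\kappa,\gamma_1,\sigma,\alpha,C_y,C_v$, such that for $h\ge\gamma^*d$ the following hold w.h.p., simultaneously for all $\eta$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\tau\le1-\epsilon$, then for all $t$,
\begin{equation}\label{eq:sub}
\ell_t\le\Big(1-\frac{(1-\tau)\alpha^2\eta}{n}\Big)^t\ell_0,\qquad
(1-\tau)\alpha\sum_{k<t}\|\theta_{k+1}-\theta_k\|_\kappa+\ell_t\le\ell_0 .
\end{equation}
\item If $1+\epsilon\le\tau\le3/2$, there is a time $T$ with $\ell_T\ge c\sqrt h>\ell_0$ and $\|\theta_T-\theta_0\|_\kappa\ge c\sqrt h>4\ell_0/\alpha$.
\item If $1+\epsilon\le\tau\le3/2$ and $\kappa>0$, there is $T_*\le C\log(h/n)$ such that
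\begin{equation}\label{eq:super}
\ell_t\le C\sqrt h\,(1-c)^{\max\{t-T_*,0\}}\ \text{ for all }t,\qquad
\sum_{t=0}^\infty\|\theta_{t+1}-\theta_t\|_\kappa\le C\sqrt h .
\end{equation}
Hence $\theta_t$ converges to a point $\theta_\infty$ of zero loss. Moreover, $\lambda_{\max}(K_\infty)\le(1-c)\,2n/\eta$, and
\[
\|v_\infty-\varrho v_0\|\le\epsilon\sqrt h\qquad\text{for some }\varrho\in\big[e^{-5},\sqrt{2/\tau-1}\,\big].
\]
\end{enumerate}
\end{theorem}

In \cite[Theorem 5.2]{source}, $\kappa=0$ and $\eta<n/(4\lambda_\sigma^2\lambda_+)$. Since $\lambda_{\max}(K_0)\le\lambda_\sigma^2\lambda_++o(1)$ in that case, this forces $\tau\le1/8+o(1)$. Thus \eqref{eq:sub} implies all three inequalities of that theorem, and part (ii) shows that all three fail above $\eta_c$. Part (i) follows from standard arguments. Part (iii) shows that GD converges even though these inequalities fail.

The proof, given in Appendix~\ref{sec:proofs}, follows three stages of training. First, the residual grows and its direction $u$ concentrates near the upper spectral edge of $G$. Every such direction has small entries, although $u$ depends on the whole trajectory. Second, this delocalization keeps the network close to a four-dimensional affine family, on which GD reduces to the recursion of \cite{lewkowycz}. Third, we show that this recursion overshoots: it ends at least as far below the threshold as it started above it.

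The overshoot is what stabilizes the order $n$ unstable modes other than $u$. These modes benefit only from the contraction of $v$, which accounts for the share $\lambda_W/(\lambda_W+\kappa\lambda_C)$ of the drop in sharpness. This share exceeds $1/2$, so a single catapult moves all of them below the threshold.

\subsection{Invariant Bulks and the Spike}

\begin{corollary}\label{cor:spectra}
In Theorem~\ref{thm:main}, the constants can be chosen so that the following also hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item In cases (i) and (iii), the empirical spectral distributions of $\frac1hW_t^\top W_t$ and $K_t^\CK$ stay within $2$-Wasserstein distance $C/\sqrt n$ of their initial values, for all $t$. In case (i) with $\kappa=0$, the same holds for $K_t$.
\item In case (i), $\|\frac1hW_t^\top W_t-I\|\le\epsilon$ and $\|K_t-K_0\|\le\epsilon$ for all $t$.
\item In case (iii), there is a unit vector $u\in\R^n$ with $u^\top Gu\ge\lambda_+-\epsilon$ such that, with $x=\tX u/\|\tX u\|$,
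\begin{gather*}
\Big\|\frac1hW_\infty^\top W_\infty-(I-\vartheta xx^\top)\Big\|\le\epsilon,\qquad
\vartheta=\frac{\mu_1^2\lambda_+}{\lambda_W}(1-\varrho)\Big(2-(1-\varrho)\frac{\lambda_C}{\lambda_W}\Big)\ge\frac{\mu_1^2\lambda_+}{\lambda_W}\Big(1-\frac1\tau\Big),\\
\big\|K_\infty-\big(\varrho^2K_0^W+\kappa K_0^\CK-\kappa(1-\varrho^2)\lambda_Cuu^\top\big)\big\|\le\epsilon .
\end{gather*}
At least $cn$ eigenvalues of $K_0$ exceed $2n/\eta$, while no eigenvalue of $K_\infty$ does.
\end{enumerate}
\end{corollary}

For a fixed $\tau\in(1,3/2]$ and small $\epsilon$, exactly one eigenvalue therefore detaches from the weight bulk. Its eigenvector is close to a direction of nearly maximal sample variance. By (a), the invariance of the limiting weight and CK spectra in \cite[Corollary 5.3]{source} survives beyond the threshold. By (c), the invariance of the NTK spectrum does not.

\section{Discussions and Future Directions}
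In the LWR, linear stability at initialization is not necessary for global convergence. The rate $\eta_c$ separates two convergent regimes, and one can tell them apart from the trained weight spectrum.

\paragraph{Limitations.}
We do not treat $\tau=1$ or $\tau>3/2$, although the linear model of \cite{lewkowycz} suggests that convergence persists up to $\tau=2$. For $\kappa=0$ and $\tau>1$ we prove only part (ii), and convergence remains open. The constant $\gamma^*$ is not explicit and depends on $\epsilon$ and $\kappa$. Our spike lies below the bulk and is tied to the inputs. It is therefore different from the teacher-aligned upper spike seen in \cite{source} at small width ratios, and we make no claim about test error.

\appendix
\section{Proofs of Results in Section~\ref{sec:results}}\label{sec:proofs}

Put $s=\eta/n$ and $\omega=\sqrt{n/h}$. We use two small parameters $\iota$ and $\delta$. We choose $\iota$ first, then $\delta$, then $\gamma^*$ (which makes $\omega$ as small as needed in terms of $\delta$), and finally let $n\to\infty$. Constants $c,C>0$ may change from line to line but never depend on $\delta,n,h,\eta$. Dependence on $\delta$ is marked by a subscript. We write $A\approx B$ if $\|A-B\|\le C\delta^c$, and we set $R=\sqrt{\log(1/\delta)}$. A quantity that is $\approx0$ remains so after multiplication by $e^{CR}$ or by a power of $R$.

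\subsection{GD Analysis near a Stable Point}
Define the rescaled residual and norm
\[
e(\theta)=\frac{f_\theta(X)-y}{\sqrt h}=\av{v_i\sigma_i}-\frac y{\sqrt h},\qquad |\Delta\theta|=\frac{\|\Delta\theta\|_\kappa}{\sqrt h}.
\]
Let $J(\theta)$ be the derivative of $e$. Its adjoint for the norm $|\cdot|$ is $J^*u=(v_i\tX D_iu,\ \kappa\,\sigma_i^\top u)_{i\le h}$, and $JJ^*=K$. If $\bar J_t$ is the average of $J$ over the segment $[\theta_t,\theta_{t+1}]$, then \eqref{eq:GD} reads
\begin{equation}\label{eq:dyn}
\theta_{t+1}=\theta_t-sJ_t^*e_t,\qquad e_{t+1}=(I-s\bar J_tJ_t^*)e_t .
\end{equation}
Suppose $\|G\|\le C$. For any $\theta,\theta'$ we have $\|\sigma_i-\sigma_i(\theta')\|\le C\|w_i-w_i'\|$ and
\[
\|v_iD_i-v_i'D_i(\theta')\|\le C|v_i-v_i'|+C|v_i'|\min\{1,\|w_i-w_i'\|\}.
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:holder}
\|J(\theta)-J(\theta')\|\le C\big(|\theta-\theta'|+|\theta-\theta'|^{1/2}\big)\qquad\text{whenever }\av{(v_i')^4}\le C .
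\end{equation}

\begin{lemma}\label{lem:local}
Given $\alpha_0,\beta_0,C_0>0$, there is $r_*>0$ with the following property. Suppose that $\|G\|$, $\av{(v'_i)^4}$ and $\|K(\theta')\|$ are at most $C_0$, that $K(\theta')\succeq4\alpha_0^2$, and that $s\|K(\theta')\|\le2(1-\beta)$ with $\beta\ge\beta_0$. If $|\theta_{t_0}-\theta'|+\|e_{t_0}\|\le r_*$, then for all $t\ge t_0$,
\[
\|e_{t+1}\|\le\|e_t\|-\alpha_0\beta\,|\theta_{t+1}-\theta_t|,\qquad |\theta_{t+1}-\theta_t|\ge s\alpha_0\|e_t\| .
\]
\end{lemma}
\begin{proof}
Assume the claim at times $t_0,\dots,t-1$. Then $\|e_t\|\le r_*$ and $|\theta_t-\theta'|\le Cr_*$. Since $s\le1/(2\alpha_0^2)$, also $|\theta_{t+1}-\theta'|\le Cr_*$. By \eqref{eq:holder}, both $J_t$ and $\bar J_t$ are within $C\sqrt{r_*}$ of $J(\theta')$. Hence $\Delta=J_t^*e_t$ satisfies $|\Delta|\ge\frac32\alpha_0\|e_t\|$ for small $r_*$, which gives the second inequality. It also follows that $|\bar J_t^*e_t-\Delta|\le C\sqrt{r_*}\,|\Delta|$. Expanding \eqref{eq:dyn},
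\[
\|e_{t+1}\|^2\le\|e_t\|^2-2s(1-C\sqrt{r_*})|\Delta|^2+s^2\|\bar J_t\|^2|\Delta|^2\le\|e_t\|^2-\tfrac43s\beta|\Delta|^2 .
\]
If $e_t\neq0$, this yields $\|e_{t+1}\|\le\|e_t\|-\frac23s\beta|\Delta|^2/\|e_t\|\le\|e_t\|-\alpha_0\beta s|\Delta|$. The case $e_t=0$ is trivial.
\end{proof}

\subsection{Estimates at Initialization}
Throughout this subsection, expectations are conditional on $X$. Set
\[
H_i=D_i^0GD_i^0,\qquad M=\E H_i,\qquad S=\E[\sigma_i^0\sigma_i^{0\top}].
\]
We use three standard facts, which hold w.h.p. The spectrum of $G$ converges to the Mar\v cenko--Pastur law with upper edge $\lambda_+$. Its norm is $\|G\|=\lambda_++o(1)$. Every entry of $G-I$ is $O(\sqrt{\log n/n})$.

\begin{lemma}\label{lem:pop}
W.h.p., $\|M\|,\|S\|\le C$, $M\succeq\E\sigma'(Z)^2-\mu_1^2-o(1)$ and $S\succeq c$. Under Assumption~\ref{ass:edge}, also
\begin{gather}
c(\lambda_+-G)-o(1)\preceq A\preceq\mu_1^2(\lambda_+-G)+o(1)\quad\text{for }A=\lambda_W-M\text{ and }A=\lambda_C-S,\label{eq:sandwich}\\
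\|u\|_\infty^2\le C\,u^\top(\lambda_+-G)u+o(1)\quad\text{uniformly over unit vectors }u.\label{eq:deloc}
\end{gather}
\end{lemma}
\begin{proof}
Let $\hat G$ be the correlation matrix associated with $G$. For $\varphi\in\{\sigma,\sigma'\}$, let $\Phi_k$ be the diagonal matrix whose $j$-th entry is the $k$-th normalized Hermite coefficient of $\varphi(\sqrt{G_{jj}}\,\cdot)$. Then
\[
\E[\varphi(z_i^0)\varphi(z_i^0)^\top]=\sum_{k\ge0}\Phi_k\hat G^{\odot k}\Phi_k .
\]
Since $\varphi$ is Lipschitz, $\varphi(\sqrt{G_{jj}}\,\cdot)\to\varphi$ in Gaussian $L^2$, uniformly in $j$. Apply the expansion to $S$ and to $M=G\odot\E[\sigma'(z_i^0)\sigma'(z_i^0)^\top]$. The terms of Hadamard degree at least three together have off-diagonal entries $O((\log n/n)^{3/2})$. Up to $o(1)$ in operator norm, only their diagonal remains. For degree two, \cite[Theorem 2.1]{elkaroui} gives $\|G^{\odot2}-I-\mathbf{1}\mathbf{1}^\top/d\|\to0$ in probability. Hence, up to $o(1)$ in operator norm,
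\[
M=\lambda_W-\mu_1^2(\lambda_+-G)+P_1,\qquad S=\lambda_C-\mu_1^2(\lambda_+-G)+P_2,
\]
where $P_1=\mu_2^2\mathbf 1\mathbf 1^\top/d$, $P_2=\frac12P_1+\psi\psi^\top$ and $\psi=\E\sigma_i^0$. Taylor's formula gives $\psi_j=\mu_2(\sqrt{G_{jj}}-1)+O(\log n/n)$. So $\|\psi\|_\infty\to0$, $\|\psi\|^2\to\mu_2^2\gamma_1/2$, and both $\tr P_1$ and $\tr P_2$ tend to $\mu_2^2\gamma_1$. This proves the first assertions and the upper bound in \eqref{eq:sandwich}.

Fix $\lambda>\lambda_+$ and let $\mathcal R=(\lambda-G)^{-1}$. The law of $G$ is orthogonally invariant, so concentration on the sphere gives $\max_j|\mathcal R_{jj}-\mathfrak m(\lambda)|\to0$. Here $\mathfrak m(\lambda)=\lim n^{-1}\tr\mathcal R$ is the Mar\v cenko--Pastur transform, which satisfies
\[
\mathfrak m(\lambda)\le\mathfrak m(\lambda_+)=\frac1{\sqrt{\gamma_1}(1+\sqrt{\gamma_1})}.
\]
Flipping the signs of columns of $X$ preserves the law of $X$ and the vector $\psi$, and it conjugates $\mathcal R$ by the sign matrix. Let $b\in\{\mathbf 1/\sqrt d,\psi\}$. Under random signs, the off-diagonal part of $b^\top\mathcal Rb$ has mean zero and variance at most $2\|b\|_\infty^2\|b\|^2\|\mathcal R\|^2\to0$. Thus, for $k=1,2$,
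\[
\tr(P_k\mathcal R)\to\mu_2^2\gamma_1\mathfrak m(\lambda)\le\frac{\mu_2^2}{1+\gamma_1^{-1/2}}<\mu_1^2 .
\]
Finally, $P_k\preceq\tr(P_k\mathcal R)(\lambda-G)$, and $u_j^2\le\mathcal R_{jj}\,u^\top(\lambda-G)u$ by Cauchy--Schwarz. Letting $\lambda\downarrow\lambda_+$ slowly proves \eqref{eq:sandwich} and \eqref{eq:deloc}.
\end{proof}

Call a unit vector $u\in\R^n$ an \emph{edge vector} if $u^\top(\lambda_+-G)u\le\delta^{1/3}$. With any unit vector $u$ we associate
\[
\xi_i=u^\top\sigma_i^0,\qquad g_i=\tX D_i^0u,\qquad \chi_i=\|GD_i^0u\|_\infty,\qquad \bar g=\mu_1\tX u .
\]
The next estimates are uniform in $u$, so they apply to a direction selected by GD.

\begin{lemma}\label{lem:uniform}
W.h.p., $\av{(v_i^0)^4}\le C$, $\|\av{v_i^0\sigma_i^0}\|\le C\omega$, $c\omega\le\|e_0\|\le C\omega$, and
\begin{equation}\label{eq:init}
\|K_0^W-M\|+\|K_0^\CK-S\|+\|\tfrac1hW_0^\top W_0-I\|\le C\sqrt\omega .
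\end{equation}
Under Assumption~\ref{ass:edge}, the following also hold w.h.p.\ for all edge vectors $u$, all unit vectors $u'\in\R^n$ and $x\in\R^d$, and all $a,a'\in\{v_0,\xi\}$:
\begin{gather}
Mu\approx\lambda_Wu,\quad Su\approx\lambda_Cu,\quad \av{a_i\sigma_i^0}\approx\av{a\xi}u,\quad \av{v_0^2}\approx1,\quad\av{v_0\xi}\approx0,\quad\av{\xi^2}\approx\lambda_C,\label{eq:u1}\\
\av{(|a_i|-R)_+^2}\approx0,\quad\av{\chi_i^2}\approx0,\quad\av{(u'^\top H_iu-\lambda_Wu'^\top u)^2}\approx0,\quad\av{(x^\top(g_i-\bar g))^2}\approx0,\label{eq:u2}\\
\av{a_ia_i'H_i}\approx\av{aa'}M,\qquad \av{\xi_iw_i^0}\approx\bar g .\label{eq:u3}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Reduction to expectations.} For each unit $u$, the variable $\xi_i$ is a $C$-Lipschitz function of $w_i^0$ with bounded mean $\psi^\top u$. It is therefore sub-Gaussian with norm at most $C$. The standard bound for matrices with independent sub-Gaussian rows \cite[Chapter 4]{vershynin} gives $\|K_0^\CK\|+\|W_0\|^2/h\le C$ w.h.p. Also $\av{(v_i^0)^4}\le C$ w.h.p., and $\|H_i\|,\|g_i\|,\chi_i\le C$.

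Test the matrices and vectors in \eqref{eq:init}--\eqref{eq:u3} against unit vectors. Each neuron average then becomes an average of independent variables with sub-exponential norm at most $C$, indexed by at most three unit vectors of dimension $O(n)$. On the event just described, the averages and their means are $C$-Lipschitz in these vectors. An $\omega$-net of the index set has at most $e^{Cn\log(3/\omega)}$ points. By Bernstein's inequality, a deviation $\sqrt\omega$ at one point has probability at most $2e^{-ch\omega}=2e^{-cn/\omega}$. So w.h.p.\ all these averages are uniformly within $C\sqrt\omega\le\delta$ of their means. This proves \eqref{eq:init}.

\emph{The initial residual.} Condition on $X,y,W_0$. Let $P$ be a fixed orthogonal projection and let $b\in\{0,y\}$. The vector $f_{\theta_0}(X)$ is the image of $v_0$ under a matrix of norm at most $C$ and rank at most $n$. Hence $\|P(f_{\theta_0}(X)-b)\|^2$ has variance $O(n)$, and w.h.p.
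\begin{equation}\label{eq:seed}
\|P(f_{\theta_0}(X)-b)\|^2=\tr(PK_0^\CK)+\|Pb\|^2+o(n).
\end{equation}
Taking $P=I$ gives the bounds on $\av{v_i^0\sigma_i^0}$ and $e_0$.

\emph{The means.} If $-o(1)\preceq A\preceq C$, then $\|Au\|^2\le Cu^\top Au+o(1)$. By \eqref{eq:sandwich}, an edge vector thus satisfies $Gu\approx\lambda_+u$, $Mu\approx\lambda_Wu$ and $Su\approx\lambda_Cu$. Since $\av{\xi_i\sigma_i^0}=K_0^\CK u$, we obtain \eqref{eq:u1}. By \eqref{eq:deloc}, $\|u\|_\infty\approx0$, and then $\|Gu\|_\infty\approx0$. The first claim in \eqref{eq:u2} follows from $\E(|a_i|-R)_+^2\le Ce^{-cR^2}$.

We now drop the indices $i$ and $0$. Write $(GDu)_j=G_{jj}\sigma'(z_j)u_j+Y_j$, where $Y_j=\sum_{l\ne j}G_{jl}u_l\sigma'(z_l)$. As a function of $w$, $Y_j$ has Lipschitz constant at most $C\max_{l\neq j}|G_{jl}|$. Gaussian concentration gives $\E\max_j|Y_j-\E Y_j|^2=O(\log^2n/n)$. Since $\E D=\mu_1I+o(1)$, we have $|\E Y_j|\le C(\|Gu\|_\infty+\|u\|_\infty)+o(1)$. Hence $\E\chi^2\approx0$. Next,
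\begin{gather*}
\nabla_w(u'^\top Hu)=\tX\big[\sigma''(z)\odot(u'\odot GDu+u\odot GDu')\big],\\
\nabla_w(x^\top g)=\tX\big[\sigma''(z)\odot u\odot\tX^\top x\big].
\end{gather*}
Both gradients have norm at most $C(\chi+\|u\|_\infty)$. The Gaussian Poincar\'e inequality, together with $\E Hu\approx\lambda_Wu$ and $\E g\approx\bar g$, completes \eqref{eq:u2}.

Since $\nabla_w\xi=g$, Stein's identity gives $\E[\xi w]=\E g\approx\bar g$. If $a$ or $a'$ equals $v_0$, then $\E[aa'H]=\E[aa']M$ by independence. For $a=a'=\xi$ we use the Gaussian covariance identity
\[
\operatorname{Cov}(F_1,F_2)=\int_0^1\E\big[\nabla F_1(w)^\top\nabla F_2(w^{(r)})\big]\,dr,
\]
where $w^{(r)}$ is a standard Gaussian vector with correlation $r$ to $w$. Take $F_1=\xi^2$ and $F_2=u'^\top Hu'$. Then $\nabla F_1=2\xi\tX Du$. Also $\nabla F_2=2\tX b$ with $b=\sigma''(z)\odot u'\odot GDu'$, and $\|b\|_1\le C$ at every point. The inner product in the integral is therefore at most $C|\xi|\chi$ in absolute value. So $\E[\xi^2H]\approx\E[\xi^2]M$, which proves \eqref{eq:u3}.
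\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For large $\gamma^*$, Lemmas~\ref{lem:pop} and \ref{lem:uniform} give $4\alpha^2\preceq K_0\preceq C$ and $\|e_0\|\le C\omega$. Apply Lemma~\ref{lem:local} with $\theta'=\theta_0$, $t_0=0$, $\alpha_0=\alpha$ and $\beta=1-\tau\ge\epsilon$. Multiplying its inequalities by $\sqrt h$ and iterating gives \eqref{eq:sub}.
\end{proof}

\subsection{GD Analysis at the Early Unstable Phase}
From now on Assumption~\ref{ass:edge} holds and $1+\epsilon\le\tau\le3/2$. Put $\nu=2\tau-1\in[1+2\epsilon,2]$ and $Q=I-sK_0$. The spectrum of $Q$ lies in $[-\nu,1]$, and $\|Q\|=\nu$. Let $\bar K=M+\kappa S$ and $\lambda_*=\lambda_W+\kappa\lambda_C$. By \eqref{eq:sandwich} and \eqref{eq:init}, $\lambda_{\max}(K_0)=\lambda_*+O(\delta)$. In particular, $s\lambda_*=2\tau+O(\delta)$ and $c\le s\le C$.

\begin{lemma}\label{lem:escape}
W.h.p., for every such $\tau$ there is $T\le C\log(1/\omega)$ such that
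\[
\delta\le\|e_T\|\le3\delta,\qquad \sum_{t<T}\big(\|e_t\|+|\theta_{t+1}-\theta_t|\big)\le C\delta,
\]
and $u=e_T/\|e_T\|$ is an edge vector.
\end{lemma}
\begin{proof}
Let $P$ project onto the eigenvectors of $\bar K$ with eigenvalues at least $\lambda_*-\delta$. It depends only on $X$ and $\delta$. By \eqref{eq:sandwich} and the Mar\v cenko--Pastur law, its rank is at least $c_\delta n$. Since $K_0^\CK\succeq c$, \eqref{eq:seed} gives $\|Pe_0\|\ge c_\delta\|e_0\|$ w.h.p.

Put $\nu'=\nu-\sqrt\delta\ge1+\epsilon$. For some integer $k_0=k_0(\delta)\ge1$,
\[
\|(I-s\bar K)^{k_0}e_0\|\ge c_\delta(\nu-C\delta)^{k_0}\|e_0\|\ge2\nu'^{\,k_0}\|e_0\| .
\]
For $t\le k_0$, induction with \eqref{eq:dyn}, \eqref{eq:holder} and \eqref{eq:init} gives $\|e_t\|+|\theta_t-\theta_0|\le C_\delta\omega$ and $\|\bar J_tJ_t^*-\bar K\|\le C_\delta\sqrt\omega$. For small $\omega$ it follows that $\|e_{k_0}\|\ge\nu'^{\,k_0}\|e_0\|$. Let $t_1$ be the first $t\ge1$ with $\|e_t\|\ge\nu'^{\,t}\|e_0\|$. Then $\|e_{t_1}\|<\delta$, and $\|e_j\|\le\nu'^{\,j-t_1}\|e_{t_1}\|$ for all $j\le t_1$.

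Write $e_{j+1}=Qe_j+E_je_j$ and $\Gamma(e)=\|Qe\|/\|e\|$. Since $Q$ is symmetric, Cauchy--Schwarz gives $\Gamma(Qe)\ge\Gamma(e)$. Also $|\Gamma(e)-\Gamma(e')|\le2\nu\|e-e'\|/\|e\|$. Therefore
\begin{equation}\label{eq:ratio}
\Gamma(e_{j+1})\ge\Gamma(e_j)-4\|E_j\|\qquad\text{whenever }\Gamma(e_j)\ge1 .
\end{equation}
Suppose that for some $t\ge t_1$,
\begin{equation}\label{eq:geom}
\|e_t\|\le3\delta\quad\text{and}\quad\|e_j\|\le(1+\epsilon)^{j-t}\|e_t\|\ \text{ for all }j\le t.
\end{equation}
This holds for $t=t_1$. By \eqref{eq:dyn} and \eqref{eq:holder}, the path up to time $j+1$ has length at most $C\delta(1+\epsilon)^{j-t}$ for $j\le t$. Hence $\sum_{j\le t}\|E_j\|\le C\sqrt\delta$. Starting from $\Gamma(e_{t_1-1})\ge\nu'-\|E_{t_1-1}\|$ and iterating \eqref{eq:ratio}, we get $\Gamma(e_t)\ge\nu-C\sqrt\delta$. So $(1+\epsilon)\|e_t\|\le\|e_{t+1}\|\le3\|e_t\|$.

By induction, \eqref{eq:geom} holds up to and including the first time $T$ with $\|e_T\|\ge\delta$. This gives the displayed bounds of the lemma, and $\|e_0\|\ge c\omega$ gives $T\le C\log(1/\omega)$. Finally, $\Gamma(e_T)\ge\nu-C\sqrt\delta$ means that $u^\top(\nu^2-Q^2)u\le C\sqrt\delta$. Moreover,
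\[
\nu^2-Q^2\succeq(\nu-1)(\nu+Q)=(\nu-1)s\,(\lambda_{\max}(K_0)-K_0).
\]
By \eqref{eq:init} and \eqref{eq:sandwich}, $u^\top(\lambda_+-G)u\le C\sqrt\delta\le\delta^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We have $\ell_T\ge\delta\sqrt h$ and $\delta/2\le\|e_T-e_0\|\le C|\theta_T-\theta_0|$, whereas $\ell_0\le C\omega\sqrt h$. Fix a small $\delta$ and take $\gamma^*$ large.
\end{proof}

\subsection{Overshoot in the Reduced Dynamics}
Let $A_k,B_k$ be vectors in a Euclidean space, with inner product $\phi_k$ and with $\Lambda_k=\|A_k\|^2+\|B_k\|^2$. Suppose they evolve by
\begin{equation}\label{eq:uv}
A_{k+1}=A_k-\phi_kB_k,\qquad B_{k+1}=B_k-\phi_kA_k .
\end{equation}

\begin{lemma}\label{lem:planar}
Let $\iota>0$ be small enough in terms of $\epsilon$. Suppose $\Lambda_0=2\tau$ and $0<\phi_0\le\iota$. Then $\Lambda_k\le3$ and $|\phi_k|\le\phi_0\nu^k$ for all $k$. Moreover, there are $N\ge1$ and $\varrho\in[e^{-5},\sqrt{2/\tau-1}]$ with
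\[
\phi_0\nu^N\le C(\epsilon,\iota),\qquad|\phi_N|\le\iota,\qquad\|A_N-\varrho A_0\|+\|B_N-\varrho B_0\|\le C\iota,
\]
where the last constant is absolute.
\end{lemma}
\begin{proof}
In the variables $q=\Lambda-2$ and $p=\phi^2$, one step of \eqref{eq:uv} is
\begin{equation}\label{eq:planar}
q'=q-p(2-q),\qquad p'=p(1+q-p)^2 .
\end{equation}
Initially $q_0=\nu-1\in[2\epsilon,1]$, and we may assume $p_0\le0.01$.

\emph{Confinement.} We always have $\Lambda\ge2|\phi|$. By induction, $-2\le q'\le q-p\le q_0$. Hence $\Lambda\le3$, $|\phi|\le3/2$ and $\sum_kp_k\le3$. Also
\[
-1\le-(1-|\phi|)^2\le1+q-p\le\nu .
\]
So $p'\le\nu^2p\le4p$, and therefore $p+3q$ is non-increasing. Thus $p+3q\le3.01$, which gives $1+q-p\le2.004-\frac43p$. If $1+q-p\ge0$, then $p'\le p(2.004-\frac43p)^2\le2.004^3/9<0.9$. Otherwise $p'\le p$. Hence $p_k\le0.9$ for all $k$.

\emph{Overshoot.} Let $V=q^2+p(2-q)$ and $j=q-p$. Expanding \eqref{eq:planar} gives
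\[
V'-V=p(2-q)\big[j^2+p(1+j+j^2-p)\big]\ge p^2(2-q)\big(1-\tfrac54p\big),
\]
where we used $j^2+pj\ge-p^2/4$. If $p\le0.8$, then $V'\ge V$. If $0.8<p\le0.9$, then $V\ge2p-p^2/4\ge1.44$ and $V'-V\ge-0.405$, so $V'>1\ge q_0^2$. Consequently $V_k\ge q_0^2$ for all $k$.

\emph{Timing.} Let $c_1>0$ be small in terms of $\epsilon$, and assume $\iota<c_1/4$. Let $k_1$ be the first $k$ with $p_0\nu^{2k}\ge c_1$. We have $q_0-q_k\le4\sum_{l<k}p_l\le Cp_0\nu^{2k}$, and so $1+q_k-p_k\ge\nu(1-Cp_0\nu^{2k})$. Since $\sum_{k<k_1}Cp_0\nu^{2k}\le1/4$ for small $c_1$, it follows that $p_{k_1}\ge(3/4)^2c_1\ge c_1/2$. Thus $q_k\le q_0-c_1/2<q_0-2\iota$ for all $k>k_1$.

Because $\sum_kp_k\le3$, some $N\in(k_1,k_1+1+3\iota^{-2}]$ has $|\phi_N|\le\iota$. This $N$ satisfies $\phi_0\nu^N\le C(\epsilon,\iota)$. From $V_N\ge q_0^2$ we get $|q_N|\ge q_0-2\iota$. Hence $q_N\le-q_0+2\iota$, that is, $\Lambda_N\le4-2\tau+2\iota$.

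\emph{The endpoint.} By \eqref{eq:uv}, $A_N\pm B_N=\pi_\pm(A_0\pm B_0)$ with $\pi_\pm=\prod_{k<N}(1\mp\phi_k)>0$. Taking squared norms,
\[
\pi_\pm^2=\frac{\Lambda_N\pm2\phi_N}{\Lambda_0\pm2\phi_0}=\varrho^2+O(\iota),\qquad\text{where}\quad\varrho=\Big(\frac{\min\{\Lambda_N,4-2\tau\}}{2\tau}\Big)^{1/2}.
\]
Since $1-p\ge e^{-3p}$ on $[0,0.9]$, we have $\pi_+\pi_-=\prod_{k<N}(1-p_k)\ge e^{-9}$. So $\varrho\ge e^{-5}$ for small $\iota$, and $\pi_\pm=\varrho+O(\iota)$.
\end{proof}

\subsection{The Network Follows the Reduced Dynamics}
Now let $\kappa>0$, and let $u$ be the edge vector of Lemma~\ref{lem:escape}. Call $a\in\R^h$ \emph{admissible} if $a\in\operatorname{span}\{v_0,\xi\}$ and $\av{a^2}\le C$. By \eqref{eq:u1}, its two coefficients are bounded. Truncating $a_i$ at level $CR$ and using \eqref{eq:u2}, we get
\begin{equation}\label{eq:trunc}
\av{a_i^2\rho_i^2}^{1/2}\le CR\,\av{\rho_i^2}^{1/2}+C\delta^c\qquad\text{for any numbers }|\rho_i|\le C .
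\end{equation}
For admissible $a,b$, put $\hat b=(b-\xi)/\lambda_W$. Define a parameter $\theta[a,b]$ and an operator $\hat J[a,b]$ by
\[
\theta[a,b]=(w_i^0+\hat b_ig_i,\ a_i)_{i\le h},\qquad
\hat J[a,b]^*u'=\big(a_i\tX D_i^0u',\ \kappa(\sigma_i^0+\lambda_W\hat b_iu)^\top u'\big)_{i\le h}.
\]
Both are affine in $(a,b)$. They satisfy $\theta[v_0,\xi]=\theta_0$, $\hat J[v_0,\xi]=J_0$ and $\hat J[a,b]^*u=(a_ig_i,\kappa b_i)_{i\le h}$.

\begin{lemma}\label{lem:model}
For admissible $a,b,a',b'$ and any $\theta$,
\begin{gather}
\|J(\theta)-\hat J[a,b]\|\le CR\,|\theta-\theta[a,b]|+C\delta^c,\label{eq:Jmodel}\\
\hat J[a,b]\hat J[a',b']^*\approx\av{aa'}M+\kappa S+\kappa(\av{bb'}-\lambda_C)uu^\top .\label{eq:Kmodel}
\end{gather}
\end{lemma}
\begin{proof}
Let $w_i^\circ=w_i^0+\hat b_ig_i$. Its preactivations are $z_i^\circ=z_i^0+\hat b_iGD_i^0u$. Put $\rho_i=\min\{1,|\hat b_i|\chi_i\}=\min\{1,\|z_i^\circ-z_i^0\|_\infty\}$. By \eqref{eq:trunc} and \eqref{eq:u2}, $\av{\rho_i^2}\approx0$. The bounds on $\sigma'$ and $\sigma''$ give
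\[
\|v_iD_i-a_iD_i^0\|\le C|v_i-a_i|+C|a_i|\big(\min\{1,\|w_i-w_i^\circ\|\}+\rho_i\big).
\]
They also give $\|\sigma(z_i^\circ)-\sigma_i^0-\hat b_iH_iu\|\le C|\hat b_i|\rho_i$. Hence, for any unit vector $u'$,
\[
|u'^\top(\sigma_i-\sigma_i^0-\lambda_W\hat b_iu)|\le C\|w_i-w_i^\circ\|+|\hat b_i|\big(C\rho_i+|u'^\top H_iu-\lambda_Wu'^\top u|\big).
\]
Take root mean squares over $i$ in both displays and apply \eqref{eq:trunc} and \eqref{eq:u2}. This proves \eqref{eq:Jmodel}. The left side of \eqref{eq:Kmodel} equals
\[
\av{a_ia_i'H_i}+\kappa\big\langle(\sigma_i^0+(b_i-\xi_i)u)(\sigma_i^0+(b_i'-\xi_i)u)^\top\big\rangle .
\]
Expanding it and using \eqref{eq:init}, \eqref{eq:u1} and \eqref{eq:u3} proves \eqref{eq:Kmodel}.
\end{proof}

We now define a reference trajectory. Let $r_0=\|e_T\|$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $v_0$. Set
\[
a_0=v_0,\qquad b_0=\varsigma\xi^\perp+r_0v_0/\av{v_0^2},
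\]
where $\varsigma>0$ is chosen so that $s(\lambda_W\av{a_0^2}+\kappa\av{b_0^2})=2\tau$. By \eqref{eq:u1} and $s\lambda_*\approx2\tau$, such a $\varsigma$ exists and $\varsigma\approx1$. With subscripts on $a$ and $b$ now denoting time, let
\[
r_k=\av{a_kb_k},\qquad a_{k+1}=a_k-s\kappa r_kb_k,\qquad b_{k+1}=b_k-s\lambda_Wr_ka_k .
\]
Equip $\R^h$ with the inner product $\av{ab}$. Then $A_k=\sqrt{s\lambda_W}\,a_k$ and $B_k=\sqrt{s\kappa}\,b_k$ follow \eqref{eq:uv}, with $\phi_k=s\sqrt{\kappa\lambda_W}\,r_k$ and $\Lambda_0=2\tau$. For small $\delta$, Lemma~\ref{lem:planar} applies and provides $N$ and $\varrho$.

In the rest of this subsection, $C$ may depend on $\iota$. All $a_k,b_k$ are admissible. With $m_k=r_0\nu^k$, we have
\begin{equation}\label{eq:envelope}
|r_k|\le m_k,\qquad m_N\le C,\qquad N\le CR^2,\qquad\sum_{k<N}(N-k)m_k\le C .
\end{equation}

\begin{lemma}\label{lem:track}
Let $\mathcal D_k=|\theta_{T+k}-\theta[a_k,b_k]|$ and $\mathcal E_k=\|e_{T+k}-r_ku\|/m_k$. Then $\mathcal D_k+\mathcal E_k\approx0$, uniformly in $0\le k\le N$.
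\end{lemma}
\begin{proof}
Let $\bar a_k=(a_k+a_{k+1})/2$ and $\bar b_k=(b_k+b_{k+1})/2$. Put $\hat J_k=\hat J[a_k,b_k]$ and $Q_k=I-s\hat J[\bar a_k,\bar b_k]\hat J_k^*$. The definitions give the exact identities
\[
\theta[a_{k+1},b_{k+1}]=\theta[a_k,b_k]-s\hat J_k^*(r_ku),\qquad
r_{k+1}=r_k\big(1-s\lambda_W\av{\bar a_ka_k}-s\kappa\av{\bar b_kb_k}\big).
\]
Let $\zeta=C\delta^c$ dominate all the errors of that form obtained so far. Then $\mathcal E_0=0$ and $\mathcal D_0\le C\zeta$. By \eqref{eq:Kmodel} and \eqref{eq:u1},
\[
\|Q_k(r_ku)-r_{k+1}u\|\le C\zeta m_k .
\]
Summing a geometric series shows that $(a_k,b_k)$ and $(\bar a_k,\bar b_k)$ are within $C(m_k+\zeta)$ of $(v_0,\xi)$ in root mean square. Since $\hat J[v_0,\xi]=J_0$, we get $\|Q_k\|\le\nu+C(m_k+\zeta)$.

Suppose $k<N$ and $\mathcal D_k,\mathcal E_k\le1$. Then $\|e_{T+k}\|\le2m_k\le C$, and \eqref{eq:holder} gives $\|J_{T+k}\|,\|\bar J_{T+k}\|\le C$. Applying \eqref{eq:Jmodel} along the segment $[\theta_{T+k},\theta_{T+k+1}]$ yields
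\[
\|I-s\bar J_{T+k}J_{T+k}^*-Q_k\|\le CR(\mathcal D_k+\mathcal D_{k+1})+C\zeta .
\]
Subtracting the reference recursions from \eqref{eq:dyn}, we obtain, for some constant $C_1\ge1$,
\begin{align*}
\mathcal D_{k+1}&\le\mathcal D_k+Cm_k(\mathcal E_k+R\mathcal D_k+\zeta),\\
\mathcal E_{k+1}&\le(1+Cm_k+C\zeta)\mathcal E_k+C_1R(\mathcal D_k+\mathcal D_{k+1})+C\zeta .
\end{align*}
Define $\Psi_k=\zeta+\mathcal E_k+2C_1R(N-k)\mathcal D_k$. The first inequality gives $\mathcal D_{k+1}\le\mathcal D_k+Cm_k\Psi_k$. After we insert this into the second, the decrease of the weight $N-k$ cancels the term $2C_1R\mathcal D_k$. Hence
\[
\Psi_{k+1}\le\big(1+CR(N-k)m_k+C\zeta\big)\Psi_k+C\zeta .
\]
Since $\Psi_0\le CRN\zeta$, \eqref{eq:envelope} gives $\Psi_{k+1}\le Ce^{CR}R^3\zeta\approx0$. For small $\delta$ this is below one, so the hypothesis $\mathcal D_k,\mathcal E_k\le1$ propagates to all $k<N$. Finally, $\mathcal D_N\le\mathcal D_{N-1}+Cm_{N-1}\Psi_{N-1}\approx0$.
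\end{proof}

\subsection{Global Convergence Above the Threshold}
\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\theta_\star=\theta[\varrho v_0,\varrho\xi]$ and $T_*=T+N$. Taking $\omega\le\delta$, we have $T_*\le C\log(h/n)$. By Lemmas~\ref{lem:planar} and \ref{lem:track}, for $\delta$ small in terms of $\iota$,
\begin{equation}\label{eq:arrive}
|\theta_{T_*}-\theta_\star|+\|e_{T_*}\|\le C'\iota ,
\end{equation}
where $C'$ does not depend on $\iota$. By Lemma~\ref{lem:model},
\begin{equation}\label{eq:Kstar}
K(\theta_\star)\approx\varrho^2M+\kappa S-\kappa(1-\varrho^2)\lambda_Cuu^\top .
\end{equation}
We check that $\theta_\star$ is strictly stable. Since $S\succeq Suu^\top S/(u^\top Su)\approx\lambda_Cuu^\top$, we have $K(\theta_\star)\succeq\varrho^2M-C\delta^c\succeq e^{-10}\alpha^2$. For the upper bound, let $\varpi=\lambda_W/\lambda_*$. Then $\varpi>1/2$, because $\lambda_W>\lambda_C$ and $\kappa\le1$. Using \eqref{eq:sandwich} and $1-\varrho^2\ge2(\tau-1)/\tau$,
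\[
s\|K(\theta_\star)\|\le2\tau\big(1-\varpi(1-\varrho^2)\big)+C\delta^c\le2-(4\varpi-2)(\tau-1)+C\delta^c\le2-(2\varpi-1)\epsilon .
\]
The second layer of $\theta_\star$ is $\varrho v_0$, which has a bounded empirical fourth moment. So Lemma~\ref{lem:local} applies at $\theta'=\theta_\star$, with $\alpha_0,\beta_0,C_0$ and hence $r_*$ independent of $\iota$ and $\delta$.

Choose $\iota$ with $C'\iota\le r_*$, and then choose $\delta$ and $\gamma^*$. By \eqref{eq:arrive} and Lemma~\ref{lem:local}, after time $T_*$ the residual contracts by a factor $1-c$ at each step. The remaining path is finite, and
\begin{equation}\label{eq:limit}
\sum_{t\ge T_*}|\theta_{t+1}-\theta_t|+|\theta_\infty-\theta_\star|\le C''\iota
\end{equation}
with $C''$ independent of $\iota$. Up to time $T_*$ the Jacobians are bounded, and Lemmas~\ref{lem:escape} and \ref{lem:track} give $\sum_{t\le T_*}\|e_t\|\le C\delta+2\sum_{k\le N}m_k\le C$. This proves \eqref{eq:super}. The claims on $v_\infty$ and $\lambda_{\max}(K_\infty)$ follow from \eqref{eq:limit} and \eqref{eq:holder}, provided $\iota$ is chosen small enough.
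\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectra}]
(a) In both cases $\|W_t-W_0\|_F\le C\sqrt h$, and hence $\|\sigma(W_t\tX)-\sigma(W_0\tX)\|_F\le C\sqrt h$. Both initial matrices have operator norm at most $C\sqrt h$. So $\frac1hW_t^\top W_t$ and $K_t^\CK$ change by at most $C$ in Frobenius norm. If $\kappa=0$, then also
\[
\|K_t-K_0\|_F\le C\av{(v_i^0)^2\|w_i(\theta_t)-w_i^0\|}\le C|\theta_t-\theta_0|\le C .
\]
The Hoffman--Wielandt inequality gives the claim.

(b) By \eqref{eq:sub}, $|\theta_t-\theta_0|\le C\omega$. Apply \eqref{eq:holder} and \eqref{eq:init}, and take $\gamma^*$ large.

(c) The formula for $K_\infty$ follows from \eqref{eq:Kstar}, \eqref{eq:init}, \eqref{eq:limit} and \eqref{eq:holder}. The rows of the first layer $W_\star$ of $\theta_\star$ are $w_i^0-\beta\xi_ig_i$, where $\beta=(1-\varrho)/\lambda_W$. By \eqref{eq:trunc} and the last claim in \eqref{eq:u2},
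\[
h^{-1/2}W_\star\approx h^{-1/2}(W_0-\beta\xi\bar g^\top).
\]
Then \eqref{eq:init}, \eqref{eq:u1} and \eqref{eq:u3} give
\[
\tfrac1hW_\star^\top W_\star\approx I-(2\beta-\beta^2\lambda_C)\,\bar g\bar g^\top,\qquad\bar g\bar g^\top\approx\mu_1^2\lambda_+\,xx^\top .
\]
By \eqref{eq:limit}, the same formula holds for $W_\infty$ up to an error $\epsilon$ when $\iota$ and $\delta$ are small. The lower bound on $\vartheta$ follows from $\lambda_C<\lambda_W$ and $1-\varrho\ge(1-\varrho^2)/2\ge1-1/\tau$.

Finally, the projection $P$ in the proof of Lemma~\ref{lem:escape}, together with \eqref{eq:init}, shows that at least $c_\delta n$ eigenvalues of $K_0$ exceed $\lambda_*-C\delta$. For small $\delta$, this is larger than $\lambda_{\max}(K_0)/\tau=2n/\eta$.
\end{proof}

\end{document}
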